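\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\AHP}{\mathrm{AHP}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}

\title{\bf A Short Proof of the Limit Theorem for the\\ Asymmetric Huber Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Chen and Song that ordinates of the asymmetric Huber periodogram (AHP) converge to independent scaled chi-square variables. The hypotheses and the conclusion are unchanged. Evaluating the estimating function at a single data-dependent point yields an inequality, valid for every sample, that compares asymmetric Huber regression (AHR) with least squares regression of the score process. This inequality replaces the quadratic expansion of the criterion, the convexity lemma, and the argmin argument. The limit law is then identified from its invariance under a time shift, which replaces the calculation of cross-frequency covariance matrices. The proof also gives a rate at which the AHP approaches the ordinary periodogram (PG) of the rescaled score process.
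\end{abstract}

\section{Introduction}

The PG measures the amplitude of a sinusoid fitted to a time series by least squares. Other loss functions lead to the Laplace periodogram \citep{li2008}, the quantile periodogram \citep{li2012}, the Huber periodogram \citep{wen2021}, and the expectile periodogram \citep{chen2024}. \citet{chensong} brought these together in the AHP. Their main result, Theorem~1 below, states that finitely many AHP ordinates are asymptotically independent and exponentially distributed, with means given by the asymmetric Huber spectrum (AHS). Their confidence intervals, Fisher-type test, and consistency theorem all rest on it.

The proof of \citet{chensong}, the only one known to us, follows the convexity method of \citet{pollard1991} and \citet{hjort1993}. The AHR criterion is expanded to second order at each fixed local parameter. The convexity lemma makes the expansion uniform on compact sets, and an argmin argument passes from the criterion to its minimizer. Finally, each block of a sandwich covariance matrix is calculated. General linear approximations for M-estimators with dependent errors are also available, for strongly mixing errors \citep{koul1977} and for causal processes with summable dependence measures \citep{wu2007}. \citet{kuchibhotla2018} obtained such approximations from deterministic inequalities by a fixed point theorem. His results require twice differentiable losses, and he names the Huber loss as a case for future work.

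In this paper, we show that no uniform approximation is needed. We start at the proposed linear approximation, move less than one unit toward the AHR estimator, and evaluate the estimating function there. Monotonicity fixes the sign of its component along the step, and the chord slopes of the score give its exact value. Comparing the two bounds the approximation error directly, with no preliminary proof of consistency or tightness. The cross-frequency covariances need not be calculated either. A time shift rotates each Fourier transform through its own angle, so stationarity forces them to vanish in the limit.

The ingredients have precedents. Locating an M-estimator by monotonicity goes back to \citet{huber1964} and, in regression, appears in \citet{yohai1979}. Replacing an estimator by a convex combination at bounded distance from a target is a device of \citet{geer2007}, used for Huber regression by \citet{sun2020}. There the target is the population parameter and the outcome is a convergence rate. Our target is the random linear approximation, as in the argmin lemma of \citet{hjort1993}. The link between stationarity and circular symmetry of Fourier components is familiar in signal processing \citep{picinbono1994}. From \citet{chensong} we keep two ideas: a variance bound for the sample Hessian, and the fact that only residuals near a kink disturb linearity. Our contribution is the one-point inequality of Lemma~1 and the resulting proof, which invokes no result from these papers.

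Section~\ref{def} fixes the notation. Section~\ref{as} states the results and compares the two proofs, and Section~\ref{co} closes with a summary. Appendix~A contains the complete proofs.

\section{Asymmetric Huber Periodogram}\label{def}

\subsection{Loss Function and Periodogram}

The parameters $\alpha\in(0,1)$ and $\psi>0$ are fixed and omitted from the notation. The asymmetric Huber loss is $\rho(u)=\int_0^u\dot\rho(x)\,dx$, where
\[
\dot\rho(u)=|\alpha-\mathbf 1(u<0)|\,\max\{-\psi,\min(u,\psi)\}.
\]
The score $\dot\rho$ is bounded, continuous, nondecreasing, and piecewise linear, with kinks in $\mathcal K=\{-\psi,0,\psi\}$. Away from $\mathcal K$, its slope is
\begin{equation}\label{slope}
\ddot\rho(u):=\alpha\,\mathbf 1(0<u<\psi)+(1-\alpha)\,\mathbf 1(-\psi<u<0)\in[0,1].
\end{equation}
Given observations $y_1,\ldots,y_n$ and a Fourier frequency $\omega=\omega_\nu=2\pi\nu/n\in(0,\pi)$, put $\bx_t(\omega)=[1,\cos(\omega t),\sin(\omega t)]^\top$. The AHR estimator and the AHP are
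\begin{equation}\label{ahp}
\hat{\bm\beta}\in\arg\min_{\bm\beta\in\mathbb R^3}\sum_{t=1}^n\rho\{y_t-\bx_t(\omega)^\top\bm\beta\},
\qquad
\AHP_n(\omega):=\frac n4\bigl(\hat\beta_2^2+\hat\beta_3^2\bigr).
\end{equation}
The criterion is continuous and coercive, so a minimizer exists. Any measurable choice is allowed.

\subsection{Asymmetric Huber Spectrum}

Let $\{y_t\}$ be strictly stationary, and let $\mu$ be its asymmetric Huber quantile, which solves $\E\{\dot\rho(y_t-\mu)\}=0$. Write
\[
U_t:=y_t-\mu,\qquad u_t:=\dot\rho(U_t),\qquad
\gamma(\tau):=\Cov(u_{t+\tau},u_t),\qquad \eta^{-1}:=\E\{\ddot\rho(U_t)\}.
\]
Under the conditions below, the rescaled score process $\{\eta u_t\}$ has spectrum and normalized Fourier transform
\[
g(\omega):=\eta^2\sum_{\tau=-\infty}^{\infty}\gamma(\tau)\cos(\omega\tau),
\qquad
d_n(\omega):=\frac{\eta}{\sqrt n}\sum_{t=1}^n u_te^{-\ii\omega t}.
\]
The function $g$ is the AHS, and $|d_n(\omega)|^2$ is the PG of $\{\eta u_t\}$.

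\section{Asymptotic Analysis}\label{as}

\subsection{Large Sample Theory}

Fix $q\ge1$ and $0<\lambda_1<\cdots<\lambda_q<\pi$, and take Fourier frequencies $\omega_{\nu_j}\to\lambda_j$ as $n\to\infty$. The following are the conditions of \citet{chensong}.
\begin{itemize}
\item[C1.] On the $\epsilon$-neighborhood of $\mathcal K$, for some $\epsilon>0$, the variable $U_t$ has a density bounded by a constant $C_f$. Also, $\E\{\ddot\rho(U_t)\}>0$.

\item[C2.] The strong mixing coefficients $a_\tau$ of $\{y_t\}$ tend to zero. Here $a_\tau$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(y_s:s\le t)$ and $A'\in\sigma(y_s:s\ge t+\tau)$.

\item[C3.] The strictly stationary process $\{u_t\}$ has mean zero, and $\sum_\tau|\gamma(\tau)|<\infty$.

\item[C4.] The vectors $\bm\zeta_{jn}:=n^{-1/2}\sum_{t=1}^nu_t\bx_t(\omega_{\nu_j})$, $j=1,\ldots,q$, converge jointly in distribution to a centered normal vector whose covariance matrix is the limit of their joint covariance matrices.
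\end{itemize}

\begin{theorem}[\citealp{chensong}]
Under (C1)--(C4),
\begin{equation}\label{main}
\bigl\{\AHP_n(\omega_{\nu_j})\bigr\}_{j=1}^q
\xrightarrow{D}
\bigl\{\tfrac12\,g(\lambda_j)\,\chi^2_{2,j}\bigr\}_{j=1}^q,
\end{equation}
where the $\chi^2_{2,j}$ are independent and each has the chi-square law with two degrees of freedom.
\end{theorem}

\noindent{\it Proof.} Given in Appendices A.1 and A.2.

\medskip
The proof shows that the AHP inherits its limit from an ordinary periodogram. With $a_0:=1$, conditions (C1)--(C3) alone give
\begin{equation}\label{rate}
\AHP_n(\omega)=|d_n(\omega)|^2+O_P(r_n),
\qquad
r_n:=\Bigl(\frac1n\sum_{\tau=0}^{n-1}a_\tau\Bigr)^{1/2}\longrightarrow0,
\end{equation}
along every sequence of Fourier frequencies in $(0,\pi)$.

\medskip
\noindent{\it Remark 1.} For summable mixing coefficients, the error in \eqref{rate} is $O_P(n^{-1/2})$. The density in (C1) is needed only for the rate. If it is replaced by the assumption $\Pr(U_t\in\mathcal K)=0$, then $\Pr\{\operatorname{dist}(U_t,\mathcal K)\le h\}\to0$ as $h\downarrow0$. Using this in place of \eqref{e3} gives \eqref{rate} with error $o_P(1)$, and Theorem~1 still follows.

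\medskip
For completeness, we also record the consequence for smoothing. Let $\omega_\nu\to\lambda\in(0,\pi)$, put $A_{n,s}:=\AHP_n(\omega_{\nu+s})$, and define $\hat g:=\sum_{|s|\le M_n}W_{n,s}A_{n,s}$. Here $M_n\to\infty$ and $M_n/n\to0$, and the weights are nonnegative, sum to one, and satisfy $\max_sW_{n,s}=O(M_n^{-1})$.

\begin{theorem}[\citealp{chensong}]
Assume (C1)--(C3). Along every sequence of Fourier frequencies $\omega_{\nu_n}\to\lambda$, assume (C4) with $q=1$ and $\sup_n\E\{\AHP_n(\omega_{\nu_n})^{2+\delta}\}<\infty$ for some $\delta>0$. If
\[
R_n:=\sum_{s\ne s'}W_{n,s}W_{n,s'}|\Cov(A_{n,s},A_{n,s'})|\longrightarrow0,
\]
then $\hat g\to g(\lambda)$ in probability.
\end{theorem}

\noindent{\it Proof.} Given in Appendix A.3.

\subsection{Comparison of the Proofs}

Table~\ref{cmp} sets the two proofs of Theorem~1 side by side. The present one needs only the Cauchy--Schwarz and Markov inequalities, dominated convergence, the Slutsky and continuous mapping theorems, and the independence of uncorrelated jointly normal variables. In both proofs, the central limit theorem for the scores is the hypothesis (C4).

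\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem 1.}\label{cmp}
\footnotesize
\begin{tabular}{lll}
\toprule
Task & \citet{chensong} & This paper\\
\midrule
Linearization & Second-order expansion with remainder & Exact identity \eqref{exact}\\
Uniformity in the parameter & Convexity lemma (cited) & Not needed\\
Locating the minimizer & Argmin argument (cited) & Sign inequality \eqref{sign}\\
Use of mixing & Covariance inequality (quoted) & Definition of $a_\tau$\\
Independence of the limits & Block and sandwich covariances & Shift invariance \eqref{rot}\\
\midrule
Error of the linear approximation & $o_P(1)$ & $O_P(r_n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{co}

We have reproved the limit theorem for the AHP under its original conditions. One deterministic inequality and three elementary moment bounds reduce the AHP to the PG of the rescaled score process, with an explicit error rate. Stationarity then makes the Gaussian limits of the Fourier transforms circular and mutually independent, which accounts for the chi-square law.

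\clearpage
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1 Lemma and Proof}

Vectors carry the Euclidean norm and matrices the Frobenius norm. For a Fourier frequency $\omega\in(0,\pi)$, rescale the regressors to $\bz_t:=n^{-1/2}[1,\sqrt2\cos(\omega t),\sqrt2\sin(\omega t)]^\top$. Since $\sum_{t=1}^ne^{\ii\omega t}=\sum_{t=1}^ne^{2\ii\omega t}=0$,
\begin{equation}\label{orth}
\sum_{t=1}^n\bz_t\bz_t^\top=\bI,\qquad\|\bz_t\|^2=\frac3n.
\end{equation}
We compare the AHR coefficients with the least squares coefficients of $\{\eta u_t\}$:
\[
\hat\bb:=\sqrt n\,\bigl[\hat\beta_1-\mu,\ \hat\beta_2/\sqrt2,\ \hat\beta_3/\sqrt2\bigr]^\top,
\qquad
\tilde\bb:=\eta\sum_{t=1}^nu_t\bz_t.
\]
The AHR residuals are $U_t-\bz_t^\top\hat\bb$, and
\begin{equation}\label{two}
\AHP_n(\omega)=\tfrac12(\hat b_2^2+\hat b_3^2),
\qquad
|d_n(\omega)|^2=\tfrac12(\tilde b_2^2+\tilde b_3^2).
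\end{equation}
Put $\Delta:=\|\hat\bb-\tilde\bb\|$, $B:=1+\|\tilde\bb\|$, and
\[
\bH:=\sum_{t=1}^n\ddot\rho(U_t)\bz_t\bz_t^\top,
\qquad
N(h):=\#\{1\le t\le n:\operatorname{dist}(U_t,\mathcal K)\le h\}.
\]

\begin{lemma}
For every sample and every minimizer in \eqref{ahp},
\begin{equation}\label{key}
\frac{\Delta}{1+\Delta}\le\eta B\Bigl\{\|\bH-\eta^{-1}\bI\|+\frac3nN\bigl(B\sqrt{3/n}\bigr)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bS(\bb):=\sum_{t}\dot\rho(U_t-\bz_t^\top\bb)\bz_t$. Then $\bS(\mathbf 0)=\eta^{-1}\tilde\bb$, and $\bS(\hat\bb)=\mathbf 0$ because $\rho$ is differentiable. Set
\[
\bv:=\frac{\hat\bb-\tilde\bb}{1+\Delta},\qquad\bc:=\tilde\bb+\bv,
\]
so that $\|\bv\|=\Delta/(1+\Delta)$, $\|\bc\|\le B$, and $\hat\bb=\bc+\Delta\bv$. As $\dot\rho$ is nondecreasing, each summand of $\bv^\top\bS(\bc+\theta\bv)$ is nonincreasing in $\theta$. Comparing $\theta=0$ with $\theta=\Delta$ gives
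\begin{equation}\label{sign}
\bv^\top\bS(\bc)\ge\bv^\top\bS(\hat\bb)=0.
\end{equation}

Let $w_t$ be the slope of the chord of $\dot\rho$ between $U_t$ and $U_t-\bz_t^\top\bc$, with $w_t:=\ddot\rho(U_t)$ if the two points coincide. Thus $\dot\rho(U_t-\bz_t^\top\bc)=u_t-w_t\bz_t^\top\bc$. With $\bG:=\sum_tw_t\bz_t\bz_t^\top$, we have exactly
\begin{equation}\label{exact}
\bS(\bc)=\eta^{-1}\tilde\bb-\bG\bc=-\eta^{-1}\bv-(\bG-\eta^{-1}\bI)\bc.
\end{equation}
Inserting \eqref{exact} in \eqref{sign} gives $\eta^{-1}\|\bv\|^2\le\|\bv\|\,\|\bG-\eta^{-1}\bI\|\,B$, and hence
\[
\|\bv\|\le\eta B\bigl\{\|\bH-\eta^{-1}\bI\|+\|\bG-\bH\|\bigr\}.
\]
Both $w_t$ and $\ddot\rho(U_t)$ lie in $[0,1]$. They are equal unless $U_t$ is within $|\bz_t^\top\bc|\le B\sqrt{3/n}$ of $\mathcal K$. Since $\|\bz_t\bz_t^\top\|=3/n$, it follows that $\|\bG-\bH\|\le(3/n)N(B\sqrt{3/n})$.
\end{proof}

\subsection*{A.2 Proof of Theorem 1}

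\begin{proof}
We first prove \eqref{rate} by bounding the three random quantities on the right of \eqref{key}. By \eqref{orth}, $\E(\bH)=\eta^{-1}\bI$ and $|\bz_s^\top\bz_t|\le3/n$. By \eqref{slope}, $\ddot\rho(U_t)$ is a convex combination of two indicators of events in $\sigma(y_t)$. The definition of the mixing coefficients therefore gives $|\Cov\{\ddot\rho(U_s),\ddot\rho(U_t)\}|\le a_{|t-s|}$. Hence, under (C1)--(C3),
\begin{align}
\E\|\tilde\bb\|^2&=\eta^2\sum_{s,t=1}^n\gamma(t-s)\,\bz_s^\top\bz_t\le3\eta^2\sum_\tau|\gamma(\tau)|,\label{e1}\\
\E\|\bH-\eta^{-1}\bI\|^2&=\sum_{s,t=1}^n\Cov\{\ddot\rho(U_s),\ddot\rho(U_t)\}\,(\bz_s^\top\bz_t)^2\le18\,r_n^2,\label{e2}\\
\E\{N(h)\}&=n\Pr\{\operatorname{dist}(U_t,\mathcal K)\le h\}\le6C_f\,nh\qquad(0<h<\epsilon).\label{e3}
\end{align}
Markov's inequality yields $B=O_P(1)$, $\|\bH-\eta^{-1}\bI\|=O_P(r_n)$, and $N(L/\sqrt n)=O_P(\sqrt n)$ for each fixed $L$. Since $N$ is nondecreasing and $B=O_P(1)$, also $N(B\sqrt{3/n})=O_P(\sqrt n)$. Now $n^{-1/2}\le r_n$, and $r_n\to0$ by (C2). Lemma~1 thus gives $\Delta/(1+\Delta)=O_P(r_n)$, and so $\Delta=O_P(r_n)$. By \eqref{two},
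\[
\bigl|\AHP_n(\omega)-|d_n(\omega)|^2\bigr|\le\Delta\bigl(\|\tilde\bb\|+\Delta/2\bigr)=O_P(r_n),
\]
which is \eqref{rate}.

It remains to find the joint limit of the $|d_n(\omega_{\nu_j})|^2$. Since $d_n(\omega_{\nu_j})=\eta\,[0,1,-\ii]\,\bm\zeta_{jn}$, condition (C4) gives $\{d_n(\omega_{\nu_j})\}_j\xrightarrow{D}\{Z_j\}_j$, where the real and imaginary parts of the $Z_j$ are centered and jointly normal. By (C4), (C3), and dominated convergence,
\begin{equation}\label{var}
\E|Z_j|^2=\lim_{n\to\infty}\eta^2\sum_{|\tau|<n}\Bigl(1-\frac{|\tau|}n\Bigr)\gamma(\tau)\cos(\omega_{\nu_j}\tau)=g(\lambda_j).
\end{equation}
Replacing $\{u_t\}$ by $\{u_{t+1}\}$ preserves the joint law of the transforms. At a Fourier frequency $\omega$, it changes $d_n(\omega)$ into $e^{\ii\omega}d_n(\omega)+\eta n^{-1/2}(u_{n+1}-u_1)$. The last term tends to zero because $\dot\rho$ is bounded. In the limit,
\begin{equation}\label{rot}
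(Z_1,\ldots,Z_q)\overset{D}{=}(e^{\ii\lambda_1}Z_1,\ldots,e^{\ii\lambda_q}Z_q).
\end{equation}
Taking second moments,
\[
\E(Z_jZ_l)=e^{\ii(\lambda_j+\lambda_l)}\E(Z_jZ_l),
\qquad
\E(Z_j\bar Z_l)=e^{\ii(\lambda_j-\lambda_l)}\E(Z_j\bar Z_l).
\]
The $\lambda_j$ are distinct points of $(0,\pi)$, so $\E(Z_jZ_l)=0$ for all $j,l$, and $\E(Z_j\bar Z_l)=0$ for $j\ne l$. These relations say that the $2q$ real and imaginary parts are uncorrelated, and that the two parts of each $Z_j$ have equal variance. That variance is $g(\lambda_j)/2$ by \eqref{var}. Being jointly normal, the $2q$ parts are independent. Hence the $|Z_j|^2$ are independent and distributed as $\frac12g(\lambda_j)\chi_2^2$, including when $g(\lambda_j)=0$. The continuous mapping theorem, \eqref{rate}, and Slutsky's theorem now give \eqref{main}.
\end{proof}

\subsection*{A.3 Proof of Theorem 2}

This deduction from Theorem~1 is that of \citet{chensong}, in condensed form.

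\begin{proof}
For any indices $|s_n|\le M_n$, we have $\omega_{\nu+s_n}\to\lambda$. The moment bound makes $\{A_{n,s_n}\}$ uniformly integrable with bounded variance, so Theorem~1 gives $\E(A_{n,s_n})\to g(\lambda)$. Choosing $s_n$ to attain each maximum in turn shows that $\max_s|\E(A_{n,s})-g(\lambda)|\to0$ and $\max_s\Var(A_{n,s})=O(1)$. Consequently,
\[
\E\{\hat g-g(\lambda)\}^2\le\max_s|\E(A_{n,s})-g(\lambda)|^2+\max_sW_{n,s}\,\max_s\Var(A_{n,s})+R_n\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
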